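# DISTANCE TO THE PALAIS–SMALE CONDITION FOR CONTINUOUS MULTIOBJECTIVE PROBLEMS WITH SOLID ORDERING CONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The subdifferential Palais–Smale conditions of Bao and Mordukhovich replace compactness in existence theorems of multiobjective optimization. We determine how far a given objective is from satisfying them. Let $f$ be a continuous mapping, quasibounded from below, from an infinite-dimensional Asplund space $X$ into an Asplund space ordered by a proper closed convex cone with nonempty interior. We prove that the uniform distance, in the order-unit seminorm, from $f$ to the continuous mappings satisfying the refined Palais–Smale condition equals a derivative-free quantity defined by almost descending paths. The approximating mappings can be chosen locally Lipschitz, with isolated local minimizers as their only critical points. If $X$ is separable, they also satisfy the basic (limiting) condition. When the condition is imposed at levels bounded from above, we obtain two explicit results. For pointed cones in finite-dimensional image spaces, the distance vanishes exactly when each level set can be joined to a finite set by paths of bounded length within every slightly larger level set. For real-valued functions, the distance is one half of the essential depth of the wells.

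**Keywords:** Multiobjective optimization, variational analysis, Palais–Smale condition, uniform approximation, level sets, generalized differentiation

**Mathematics Subject Classification:** 90C29, 49J52, 49J53, 58E05

## 1 Introduction

This paper concerns the main hypothesis of the variational approach to *existence* in multiobjective optimization. Let a Banach space $Z$ be ordered by a closed convex cone $\Theta$, so that $z_1\le z_2$ means $z_2-z_1\in\Theta$. Bao and Mordukhovich [2, 3] extended the compactness condition of Palais and Smale [15] to nonsmooth mappings with values in $Z$. Their conditions require a convergent subsequence of each sequence $\{x_k\}$ that carries subgradients $x_k^*$ with $\|x_k^*\|\to0$. The *basic* condition of [2] uses limiting subgradients, and the weaker *refined* condition of [3] uses Fréchet subgradients. The refined condition is the key assumption of the existence theorem for relative Pareto minimizers [3, Theorem 4.3].

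Which problems lie within reach of this approach? In finite dimensions, conditions of Palais–Smale type reduce to properness under suitable boundedness assumptions [12, 13]. In infinite dimensions, a function bounded from below that satisfies the classical condition is coercive [5], but the converse fails. Moreover, the condition can be destroyed by arbitrarily small uniform perturbations. It is therefore natural to ask for the *closure* of the class of Palais–Smale mappings, and more generally for the *distance* to it.

We answer these questions for continuous single-valued objectives $f\colon X\to Z$ that are quasibounded from below. Here $X$ and $Z$ are Asplund spaces, $\dim X=\infty$, and $\Theta$ is a proper cone with a fixed interior point $\xi$. Distances are measured by
$$\operatorname{dist}(f,g):=\inf\{t\ge0\mid -t\xi\le f(x)-g(x)\le t\xi\ \text{ for all }x\in X\}.$$
For normal cones this gives the usual uniform convergence. We treat both the *global* condition of [3] and the *levelwise* one, which tests only sequences whose values are bounded from above, as in the classical theory.

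The main result, Theorem 4.3, is an *exact distance formula* for both conditions. It contains no derivatives. For the levelwise condition it has the following consequences.

- If $\dim Z<\infty$ and $\Theta$ is pointed, then $f$ is a uniform limit of continuous Palais–Smale mappings if and only if the following holds. For all $z\in Z$ and $\varepsilon>0$, the points of $\{f\le z\}$ can be joined to a finite set by paths of uniformly bounded length in $\{f\le z+\varepsilon\xi\}$ (Theorem 5.3).
- If $Z=\mathbb R$, the distance equals $d(f)/2$. Here $d(f)$ is the infimum of those $d>0$ for which every set $\{f\le a\}$ can be joined to a finite set in this way within $\{f\le a+d\}$ (Theorem 5.4).

Thus, up to an arbitrarily small error, the subdifferential Palais–Smale condition is a *connectedness property of level sets*. The distance formula also shows that the refined and the basic conditions have the same closure when $X$ is separable. Already on $\ell^2$, this closure is strictly larger than that of the $C^1$ functions satisfying the classical condition (Example 5.6). The interiority assumption loses nothing for the global condition: on the whole space $X$, no continuous mapping quasibounded from below satisfies that condition when $\operatorname{int}\Theta=\emptyset$ (Proposition 3.3).

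The lower bound on the distance uses known techniques of variational analysis. The main work is the upper bound, where a single mapping has to be built that decreases in all criteria at once. Almost descending paths from different points may cross while carrying incomparable values, so they cannot simply be merged. We first drain the space into a discrete set. We then drain this set through disjoint thin channels, which the infinite dimension of $X$ allows us to keep apart.

Section 2 collects the tools. Section 3 derives descending paths from the Palais–Smale condition. Section 4 contains the converse construction and the distance formula. Section 5 gives the level set characterizations, examples, and comparisons with earlier work.

We write $B(x,r)$ and $B^\circ(x,r)$ for closed and open balls, $\mathbb B$ for the closed unit ball, and $t^+:=\max\{t,0\}$. A set is *locally finite* if every point of $X$ has a neighborhood containing only finitely many of its points. A dot denotes the right derivative of a curve.

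## 2 Basic Tools of Generalized Differentiation and Descent

Throughout the paper $X$ and $Z$ are Asplund spaces, $\dim X=\infty$, and $\Theta\subset Z$ is a closed convex cone different from $\{0\}$ and $Z$. Put
$$\Theta^+:=\{z^*\in Z^*\mid \langle z^*,\theta\rangle\ge0\text{ for all }\theta\in\Theta\}.$$
Let $\mathcal C$ be the class of continuous mappings $f\colon X\to Z$ that are *quasibounded from below*, i.e., $f(X)\subset M+\Theta$ for some bounded set $M$.

Except in Proposition 3.3, we fix $\xi\in\operatorname{int}\Theta$ and multiply the norm of $Z$ by a constant so that $\xi+\mathbb B\subset\Theta$. Then $\langle z^*,\xi\rangle\ge\|z^*\|$ on $\Theta^+$, and each $f\in\mathcal C$ satisfies $f\ge-m\xi$ for some $m$. We use the scalarization function of [10] and the order-unit seminorm:
$$s(z):=\min\{t\in\mathbb R\mid z\le t\xi\},\qquad |z|:=\max\{s(z),s(-z)\}\le\|z\|.$$
The function $s$ is sublinear and order-preserving, and $s(z+t\xi)=s(z)+t$. Note that $\operatorname{dist}(f,g)=\sup_x|f(x)-g(x)|\in[0,\infty]$.

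The *Fréchet normal cone* $\widehat N(\bar w;\Omega)$ consists of the functionals $w^*$ with $\langle w^*,w-\bar w\rangle\le o(\|w-\bar w\|)$ for $w\in\Omega$. The *limiting normal cone* $N(\bar w;\Omega)$ consists of the weak* sequential limits of Fréchet normals at points of $\Omega$ converging to $\bar w$. Let $\operatorname{epi}g:=\{(x,z)\mid g(x)\le z\}$. Following [2, 3], put
$$\widehat\partial g(x):=\big\{x^*\ \big|\ (x^*,-z^*)\in\widehat N((x,g(x));\operatorname{epi}g)\text{ for some }z^*\in\Theta^+,\ \|z^*\|=1\big\},$$
and define $\partial g(x)\supset\widehat\partial g(x)$ in the same way with $N$ in place of $\widehat N$.

**Definition 2.1 (Palais–Smale conditions).** A mapping $g\in\mathcal C$ satisfies the *global refined Palais–Smale condition* if every sequence $\{x_k\}$ admitting $x_k^*\in\widehat\partial g(x_k)$ with $\|x_k^*\|\to0$ has a convergent subsequence. It satisfies the *levelwise* condition if this is required only when $\sup_k s(g(x_k))<\infty$. The corresponding subclasses of $\mathcal C$ are denoted by $\mathcal{PS}_{\rm gl}\subset\mathcal{PS}$. The two *basic* conditions are obtained by replacing $\widehat\partial$ with $\partial$.

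The global refined condition is Definition 4.2 of [3]. Besides the Ekeland variational principle [9], we use two facts valid in Asplund spaces.

*Fuzzy sum rule* [14, Theorem 2.33]. Let $\varphi_1$ be Lipschitz, let $\varphi_2$ be lower semicontinuous, and let $\varphi_1+\varphi_2$ have a finite local minimum at $\bar w$. Then for each $\eta>0$ there are $w_1,w_2\in B(\bar w,\eta)$ with $0\in\widehat\partial\varphi_1(w_1)+\widehat\partial\varphi_2(w_2)+\eta\mathbb B^*$.

*Subdifferential variational principle* [14, Theorem 2.28]. Let $\varphi$ be lower semicontinuous and bounded from below, let $\varphi(x_0)<\inf\varphi+\varepsilon$, and let $\lambda>0$. Then there are $x$ and $x^*\in\widehat\partial\varphi(x)$ with $\|x-x_0\|<\lambda$ and $\|x^*\|<\varepsilon/\lambda$.

**Definition 2.2 (descent and stationarity).** Let $g\colon X\to Z$ and $c>0$.

(i) $g$ *descends at $y$ with rate $c$* if for all small $t>0$ there is $p_t\in3\mathbb B$ with $g(y+tp_t)\le g(y)-ct\xi$.

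(ii) $g$ *descends finitely at $x$ with rate $c$* if (i) holds at all $y$ near $x$, with all the vectors $p_t$ taken from one finite set.

(iii) $x$ is *$c$-stationary* if no $y\ne x$ in some neighborhood of $x$ satisfies $g(y)\le g(x)-c\|y-x\|\xi$.

**Lemma 2.3 (subgradient estimates).** *Let $g\in\mathcal C$.*

(a) *If $g$ descends at $x$ with rate $c$, then $\|x^*\|\ge c/3$ for all $x^*\in\widehat\partial g(x)$. If it descends finitely, the same holds for all $x^*\in\partial g(x)$.*

(b) *If $x$ is $c$-stationary, then there are points $y$ arbitrarily close to $x$ and $y^*\in\widehat\partial g(y)$ with $\|y^*\|\le2c\|\xi\|$.*

**Proof.** (a) Suppose that $g$ descends at $y$, and let $(y^*,-z^*)$ be a Fréchet normal to $\operatorname{epi}g$ at $(y,z)$. Since $(y+tp_t,z-ct\xi)\in\operatorname{epi}g$, we have
$$\limsup_{t\downarrow0}\langle y^*,p_t\rangle+c\langle z^*,\xi\rangle\le0.$$
This gives the first assertion. In the finite case, each Fréchet normal near $(x,g(x))$ satisfies $\langle y^*,p\rangle+c\langle z^*,\xi\rangle\le0$ for some $p$ from a fixed finite set. Along a subsequence $p$ is constant, so the inequality passes to weak* limits.

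(b) The point $(x,g(x))$ locally minimizes the convex Lipschitz function $s(z-g(x))+c\|y-x\|$ over $(y,z)\in\operatorname{epi}g$. Every subgradient of $s$ takes the value $1$ at $\xi$. Hence, for any $\eta>0$, the fuzzy sum rule gives a Fréchet normal $(x^*,-z^*)$ to $\operatorname{epi}g$ at a nearby point $(y,z)$ such that
$$\|x^*\|\le c+\eta,\qquad \|z^*\|\ge\|\xi\|^{-1}-\eta.$$
The epigraph is stable under addition of $\{0\}\times\Theta$. Therefore $z^*\in\Theta^+$, and $(x^*,-z^*)$ is also a Fréchet normal at $(y,g(y))$. Take $\eta$ small and put $y^*:=x^*/\|z^*\|$. △

## 3 Descent Systems Generated by Palais–Smale Mappings

We now introduce the derivative-free quantity that will turn out to be the distance.

**Definition 3.1 (descent systems).** An *$\varepsilon$-descent system* for $f\in\mathcal C$ consists of the following data:

- a set $Q\subset X$ having finitely many points in each level set $\{f\le a\xi\}$;
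- a nonincreasing function $c\colon\mathbb R\to(0,1]$;
- for each $x\in X$, continuous piecewise affine curves $\gamma\colon[0,T]\to X$ and $\zeta\colon[0,T]\to Z$ with $\gamma(0)=x$, $\gamma(T)\in Q$, and
$$\|\dot\gamma\|\le1,\qquad \dot\zeta\le-c(s(\zeta))\,\xi,\tag{3.1}$$
$$|\zeta(t)-f(\gamma(t))|\le\varepsilon\quad\text{for all }t\in[0,T].\tag{3.2}$$

The system is *global* if $Q$ is finite and $c$ is constant. We denote by $\Delta(f)$ the infimum of those $\varepsilon>0$ for which an $\varepsilon$-descent system exists, and by $\Delta_{\rm gl}(f)$ the same infimum over global systems. As usual, $\inf\emptyset=\infty$.

An $\varepsilon$-descent system for $g$ is an $(\varepsilon+\operatorname{dist}(f,g))$-descent system for $f$. Consequently,
$$\Delta(f)\le\Delta(g)+\operatorname{dist}(f,g),\qquad \Delta_{\rm gl}(f)\le\Delta_{\rm gl}(g)+\operatorname{dist}(f,g).\tag{3.3}$$

**Theorem 3.2 (descent under the refined condition).** *If $g\in\mathcal{PS}$, then $\Delta(g)=0$. If $g\in\mathcal{PS}_{\rm gl}$, then $\Delta_{\rm gl}(g)=0$.*

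**Proof.** Fix $\eta\in(0,1]$ and put $\ell:=s\circ g$. The function
$$r(x):=\sup\{\rho\le\eta\mid\operatorname{diam}g(B(x,\rho))\le\eta\}$$
is positive and 1-Lipschitz.

*Covering the stationary points.* Let $k$ be an integer; in the global case let $k=\infty$. We claim that there are $c_k\in(0,1]$ and a finite set $Q_k$ such that the balls $B(q,r(q)/2)$, $q\in Q_k$, cover all $c_k$-stationary points of $\{\ell\le k\}$.

Otherwise we can choose inductively $(1/n)$-stationary points $x_n\in\{\ell\le k\}$ lying outside $\bigcup_{j<n}B(x_j,r(x_j)/2)$. By Lemma 2.3(b) and the Palais–Smale condition, $\{x_n\}$ has a convergent subsequence. This is impossible because $r$ is positive and continuous.

Decreasing $c$ shrinks the set of $c$-stationary points, so we may take $c_k$ nonincreasing in $k$.

*Reaching a stationary point.* Call $(y,y')$ a *$c$-step* if
$$g(y')\le g(y)-c\|y'-y\|\xi\quad\text{and}\quad\operatorname{diam}g([y,y'])\le\eta.$$
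Let $R(y)$ be the set of points reached from $y$ by finitely many $c$-steps, including $y$ itself. Starting from any $y_1$, choose $y_{n+1}\in R(y_n)$ with $\ell(y_{n+1})\le\inf\ell(R(y_n))+1/n$.

Since $\ell$ is bounded from below, $\{y_n\}$ is a Cauchy sequence. Its limit $\bar y$ satisfies $g(\bar y)\le g(y_n)-c\|\bar y-y_n\|\xi$. Thus $(y_n,\bar y)$ is a $c$-step for large $n$, and $\bar y\in R(y_n)$ for all $n$. Every $y'\in R(\bar y)$ then satisfies $\ell(y')\ge\ell(\bar y)-1/n$ for all $n$, which forces $y'=\bar y$. Hence $\bar y\in R(y_1)$ is $c$-stationary.

*Construction of the system.* Given $x$, put $k:=\lceil\ell(x)\rceil$ and follow $c_k$-steps toward a $c_k$-stationary point. If a vertex with $\ell\le k-1$ occurs, restart the procedure from the first such vertex. After finitely many restarts we arrive at a $c_k$-stationary point $y$ with $k-1<\ell(y)\le k$, for the last index $k$ used. Choose $q\in Q_k$ with $y\in B(q,r(q)/2)$. Then $\ell(q)>k-2$, so the set $Q$ of all such points $q$ is finite in each level set.

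Let $\gamma$ traverse the steps at unit speed, and let $\zeta$ interpolate the values of $g$ at the vertices. Append the segment $[y,q]$, traversed at unit speed with $\dot\zeta=-\xi$. Then (3.2) holds for $g$ with error $2\eta$. On the steps of index $k$ we have $\dot\zeta\le-c_k\xi$ and $s(\zeta)\ge k-2$. Hence (3.1) holds with $c(a):=c_{\lfloor a\rfloor+2}$.

In the global case use $c_\infty$ and $Q_\infty$, with no restarts. Since $\eta$ is arbitrary, the proof is complete. △

The next observation explains our standing assumption on the cone.

**Proposition 3.3 (necessity of interior points).** *Do not assume that $\operatorname{int}\Theta\ne\emptyset$. If some $g\in\mathcal C$ satisfies the global refined Palais–Smale condition, then $\operatorname{int}\Theta\neq\emptyset$.*

**Proof.** The condition gives $R,\kappa>0$ such that $\|x^*\|\ge\kappa$ whenever $x^*\in\widehat\partial g(x)$ and $\|x\|\ge R$. For unit $z^*\in\Theta^+$, the functions $z^*\circ g$ have a common lower bound $-m$, and $\widehat\partial(z^*\circ g)(x)\subset\widehat\partial g(x)$ by the definitions.

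Take $t>0$ and $x_0$ with $\|x_0\|=R+t$. The subdifferential variational principle with $\varepsilon=\kappa t$ and $\lambda=t$ shows that $\langle z^*,g(x_0)\rangle\ge\kappa t-m$ for all unit $z^*\in\Theta^+$. If $\kappa t-m\ge1$, the bipolar theorem gives $g(x_0)+\mathbb B\subset\Theta$. △

## 4 Construction of Palais–Smale Mappings and the Distance Formula

We first produce descent outside a locally finite set. In the separable case we need finitely many directions locally, in order to control weak* limits of subgradients. A locally finite minimum of distance functions is unavailable for this purpose: by Corson's theorem [6], an infinite-dimensional reflexive space has no locally finite cover by bounded convex sets. The nonconvex funnels below avoid this obstruction.

**Lemma 4.1 (funnels).** *Let $\tilde f\colon X\to Z$, let $\eta\in(0,1]$, and let $\delta\colon X\to(0,1]$ be Lipschitz with constant $1/40$. Suppose that $\tilde f$ is Lipschitz on each ball $B(x,20\delta(x))$ with a constant $L_x$ satisfying*
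$$(4L_x+2)\,\delta(x)\le\eta.\tag{4.1}$$
*Then there are a locally Lipschitz function $h\colon X\to[0,4]$ and a locally finite set $D$ such that $\tilde f+\eta h\xi$ descends with rate $1$ at every point outside $D$. If $X$ is separable, they can be chosen so that the descent is finite.*

**Proof.** *General case.* Let $D$ be a maximal set whose distinct points satisfy $\|a-b\|\ge\min\{\delta(a),\delta(b)\}$. It is locally finite, and maximality gives
$$h(y):=\inf_{a\in D}\frac{\|y-a\|}{\delta(a)}<1.$$
Near a given point $x$, only those $a$ with $\delta(a)\ge\delta(x)/2$ matter in this infimum. Hence $h$ is locally Lipschitz.

Let $y\notin D$ and let $t>0$ be small. Choose $a\in D$ with $\|y-a\|/\delta(a)\le h(y)+t/2<1$, and put $p_t:=(a-y)/\|a-y\|$. Then $h(y+tp_t)\le h(y)-t/(2\delta(a))$. By (4.1) at $a$, the mapping $\tilde f+\eta h\xi$ decreases by at least $t\xi$.

*Separable case.* Let $\{x_n\}$ be dense in $X$ and put $\delta_n:=\delta(x_n)$. Choose unit functionals $u_n$ vanishing at $x_1,\dots,x_n$, so that $u_n\to0$ weak*. Choose $v_n$ with $\|v_n\|\le2$ and $u_n(v_n)=1$. Put
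$$S_n:=X\setminus\bigcup_{j<n}B^\circ(x_j,\delta_j),\qquad b_n(y):=\min\{1,\operatorname{dist}(y,S_n)/\delta_n\}.$$
For $i=(n,\pm)$ let $u_i:=\pm u_n$, $v_i:=\pm v_n$, and $a_i:=x_n+\delta_nv_i$. Define
$$\nu_i(p):=\frac{\|p-u_i(p)v_i\|+|u_i(p)|}{\delta_n},\qquad \omega_i(y):=\frac{u_i(y)}{\delta_n},$$
$$h_i(y):=\nu_i(y-a_i)+\big(12b_n(y)-24\omega_i(y)\big)^+.$$
Here $\nu_i$ is a norm with $\|p\|\le2\delta_n\nu_i(p)$, and
$$\nu_i(y-a_i)=\delta_n^{-1}\|y-x_n-u_i(y)v_i\|+|\omega_i(y)-1|.$$
Set $h:=\inf_ih_i$ and $D:=\{a_i\}$.

Given $y$, take the first $n$ with $\|y-x_n\|<\delta_n$, and choose the sign so that $\omega_i(y)\in[0,1)$. Then $b_n(y)=0$ and $h_i(y)\le4$. Thus $0\le h\le4$.

We claim that the sets $\{h_i\le5\}$ form a locally finite family. On such a set $\|y-x_n\|\le12\delta_n$, so $0.7\,\delta_n\le\delta(y)\le1.3\,\delta_n$. Suppose that $y_k\to x$ and $h_{i_k}(y_k)\le5$, where the corresponding indices $n_k$ tend to infinity. Then $\omega_{i_k}(y_k)\to0$. For $n>j$ we have $\operatorname{dist}(y,S_n)\ge\delta_j-\|y-x_j\|$. Taking $x_j$ close to $x$ gives $\liminf b_{n_k}(y_k)\ge0.7$. Hence $\liminf h_{i_k}(y_k)>5$, a contradiction.

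It follows that $h$ is locally the minimum of finitely many Lipschitz functions. Since $h_i(a_i)=0$, the set $D$ is locally finite.

Let $x\notin D$ and $h_i(x)=h(x)$. We find $p\in2\mathbb B$ such that
$$h_i(y+tp)\le h_i(y)-t/(2\delta_n)\tag{4.2}$$
for all $y$ near $x$ and all small $t>0$.

- If $\omega_i(x)<1$, take $p:=v_i$. The first term of $h_i$ decreases at rate $1/\delta_n$. The second does not increase, because $b_n$ is $\delta_n^{-1}$-Lipschitz.
- If $\omega_i(x)\ge1$, then $h_i=\nu_i(\cdot-a_i)$ near $x$. Take $p:=(a_i-x)/(\delta_n\nu_i(x-a_i))$. The directional derivative at $x$ equals $-1/\delta_n$, and directional derivatives of a continuous convex function are upper semicontinuous.

At each $y$ near $x$, the minimum defining $h$ is attained at one of the finitely many indices active at $x$. Now (4.2) and (4.1) at $x_n$ give finite descent with rate $1$. △

**Theorem 4.2 (realization of descent systems).** *Let $f\in\mathcal C$ have an $\varepsilon$-descent system with data $Q$ and $c$, and let $\eta\in(0,1]$. Put $c_x:=c(s(f(x))+\varepsilon+3)$. Then there is a locally Lipschitz mapping $g\in\mathcal C$ with the following properties:*

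(i) $\operatorname{dist}(f,g)\le\varepsilon+11\eta$;

(ii) *$g(y)=g(q)+\|y-q\|\xi$ for $y$ near each $q\in Q$;*

(iii) *$g$ descends with rate $c_x/2$ at every $x\notin Q$, and it does so finitely if $X$ is separable.*

**Proof.** **Step 1: preliminary approximation.** The set $Q$ is locally finite because $s\circ f$ is continuous. Choose radii $r_q\in(0,\eta]$ so that the balls $B(q,4r_q)$ form a disjoint locally finite family and $\|f-f(q)\|\le\eta$ on $B(q,4r_q)$.

Cover $X$ by the balls $B^\circ(q,4r_q)$ and by small open sets missing all the balls $B(q,3r_q)$. A locally Lipschitz partition of unity gives a locally Lipschitz mapping $\tilde f$ with
$$\|\tilde f-f\|\le\eta,\qquad \tilde f=f(q)\ \text{ on }B(q,3r_q).$$

Call a set $U$ *small* if it has three properties:

- $\tilde f$ is $L$-Lipschitz on $U$ with $(4L+2)\operatorname{diam}U\le\eta$;
- $\operatorname{diam}f(U)\le\eta$;
- $\operatorname{diam}U<r_q$ whenever $U$ meets $B(q,2r_q)$.

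Every point has a small neighborhood, and subsets of small sets are small. Hence
$$\delta(x):=\tfrac1{40}\sup\{\rho\mid B^\circ(x,\rho)\text{ is small}\}$$
is a $(1/40)$-Lipschitz function with values in $(0,\eta]$, and each ball $B(x,20\delta(x))$ is small.

Take $h$ and $D$ from Lemma 4.1 and put $A:=\tilde f+(\varepsilon+4\eta+\eta h)\xi$. Then
$$f+(\varepsilon+3\eta)\xi\le A\le f+(\varepsilon+9\eta)\xi,\tag{4.3}$$
and $A$ descends with rate $1$ outside $D$, finitely if $X$ is separable.

**Step 2: normalization of the paths.** Enumerate $D=\{a_i\}$ without repetitions by the ordinals smaller than its cardinality. This cardinality is at most the density character of $X$. Put $z_q:=f(q)-(\varepsilon+2\eta)\xi$. We modify the curves $(\gamma,\zeta)$ issuing from $a_i$ in three stages.

First, suppose that $a_i$ lies in none of the balls $B(q,3r_q)$. Stop the curves when $\gamma$ first reaches such a ball. At that time $\zeta\ge z_q+\eta\xi$. Keep $\gamma$ at rest for time $\eta$ while $\zeta$ moves affinely to $z_q$, so that $\dot\zeta\le-\xi$. If instead $a_i\in B(q,3r_q)$, discard the curves and start from $(a_i,z_q)$.

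Second, move $\gamma$ straight to $q$ at unit speed with $\dot\zeta=-\xi$.

Third, prefix a time interval of length $\eta$ on which $\gamma=a_i$ and $\dot\zeta=-\xi$.

The resulting curves $(\gamma_i,\zeta_i)$ on $[0,T_i]$ satisfy (3.1), and also
$$f(\gamma_i)-(\varepsilon+6\eta)\xi\le\zeta_i\le f(\gamma_i)+(\varepsilon+\eta)\xi,\tag{4.4}$$
$$\gamma_i(t)\in B^\circ(q,3r_q)\ \Longrightarrow\ \zeta_i(t)\in f(q)+\mathbb R\xi.\tag{4.5}$$

**Step 3: separation of the paths.** Choose a piecewise affine 1-Lipschitz function $d_i$ on $[0,T_i]$ that is linear on $[0,\eta]$, vanishes at $0$, and satisfies
$$\tfrac12\delta(\gamma_i(t))\le d_i(t)\le\delta(\gamma_i(t))\quad\text{for }t\in[\eta,T_i].$$
Choose $\beta_i\in(0,1]$ with $\beta_it\le d_i(t)$ on $[0,T_i]$. Let $E_i$ be the finite-dimensional span of the path $\gamma_i$. Pick a unit vector $e_i'\notin E_i$ and put $F_i:=E_i+\mathbb Re_i'$.

We select unit vectors $e_i$ by transfinite induction. Let $V_i$ be the closed span of $F_i$ and of all $F_j+\mathbb Re_j$ with $j<i$. This subspace is finite-dimensional or has smaller density character than $X$, so it is proper. We require
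$$\operatorname{dist}(e_i,V_i)>\tfrac12,\qquad D\cap(F_i+\mathbb Re_i)\subset F_i.\tag{4.6}$$
To obtain such a vector, take a unit vector $e$ with the first property and any $e''\notin F_i+\mathbb Re$. The set $D$ meets each finite-dimensional subspace in a countable set, and the subspaces $F_i+\mathbb R(e+te'')$ intersect pairwise in $F_i$. So the normalization of $e+te''$ works for all but countably many small $t$.

Extend $\gamma_i,\zeta_i,d_i$ to $\mathbb R$ by their endpoint values, and define
$$\Gamma_i(t):=\gamma_i(t)+d_i(t)e_i+\beta_i\,t\,e_i',\qquad C_i:=\Gamma_i([0,T_i]).$$
Then $\Gamma_i(0)=a_i$ and $\|\dot\Gamma_i\|\le3$. On $[0,T_i]$ we have $\|\Gamma_i-\gamma_i\|\le2d_i\le2\delta(\gamma_i)$.

By (4.6), $\Gamma_i(t)\notin D\cup V_i$ for $t\in(0,T_i]$. Since $C_j\subset V_i$ for $j<i$, the compact arcs $C_i$ are pairwise disjoint.

They also form a locally finite family. Otherwise there are points $y_k=\Gamma_{i_k}(t_k)\to x$ with $t_k\in[0,T_{i_k}]$ and distinct indices, which we may assume to be increasing. Since $y_{k-1}\in V_{i_k}$, condition (4.6) gives
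$$d_{i_k}(t_k)\le2\|y_k-y_{k-1}\|\to0.$$
Hence $\gamma_{i_k}(t_k)\to x$. As $\delta(x)>0$, we must have $t_k<\eta$ for large $k$. But then $a_{i_k}\to x$, contrary to the local finiteness of $D$.

By collectionwise normality of metric spaces, the arcs have disjoint open neighborhoods $O_i$ forming a locally finite family. Shrinking them, we may assume that $A$ is locally $M_i$-Lipschitz on $O_i$.

**Step 4: channels.** Choose $\sigma_i>0$ such that the closed $\sigma_i$-neighborhood of $C_i$ lies in $O_i$ and
$$\sigma_i\le\min_t\delta(\gamma_i(t)),\qquad(6M_i+2)\sigma_i\le\eta.\tag{4.7}$$
Take $\tau_i\in X^*$ vanishing on $E_i+\mathbb Re_i$ with $\tau_i(\beta_ie_i')=1$. Then $\tau_i(\Gamma_i(t))=t$ for all $t\in\mathbb R$. Define
$$w_i(y):=y-\Gamma_i(\tau_i(y)),\qquad \rho_i(y):=\frac{\|w_i(y)\|+\operatorname{dist}(\tau_i(y),[0,T_i])}{\sigma_i},\qquad U_i:=\{\rho_i\le1\}.$$

Let $y\in U_i$, and let $\bar t$ be the point of $[0,T_i]$ nearest to $\tau_i(y)$. Then $\|y-\Gamma_i(\bar t)\|\le\sigma_i$. Hence $U_i\subset O_i$ and
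$$\|y-\gamma_i(\bar t)\|\le3\delta(\gamma_i(\bar t)).\tag{4.8}$$
By smallness, (4.3), and (4.4), we get
$$f(y)-(\varepsilon+7\eta)\xi\le\zeta_i(\tau_i(y))\le f(y)+(\varepsilon+2\eta)\xi\le A(y)-\eta\xi.\tag{4.9}$$

Define the locally Lipschitz mapping
$$g_1:=A-\sum_i(1-\rho_i)^+\,(A-\zeta_i\circ\tau_i).$$
It equals $A$ outside the closed set $\bigcup_iU_i$, and it equals $\rho_iA+(1-\rho_i)\zeta_i\circ\tau_i$ on $U_i$. Thus
$$f-(\varepsilon+7\eta)\xi\le g_1\le f+(\varepsilon+9\eta)\xi.\tag{4.10}$$

We show that $g_1$ has the property in (iii) at every $x\notin\bigcup_qB(q,r_q)$. Each $a_i$ is an interior point of $U_i$. So, if $x$ lies outside all the channels $U_i$, the property is inherited from $A$.

Suppose that $x\in U_i$, and drop the index $i$. Then $\tau(x)<T$, since otherwise (4.8) would place $x$ in some ball $B(q,r_q)$. For $y,y'\in U$, with primes marking values at $y'$, we have
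$$g_1(y')-g_1(y)=\rho'(A'-A)+(\rho'-\rho)\big(A-\zeta(\tau)\big)+(1-\rho')\big(\zeta(\tau')-\zeta(\tau)\big).\tag{4.11}$$
Let $y\in U$ be close to $x$, let $t>0$ be small, and put $y':=y+tp$, where $p$ is chosen as follows.

*Case 1: $w(x)\ne0$.* Take $p:=-w(x)/\|w(x)\|$. Since $\tau(p)=0$, we have $\tau'=\tau$ and
$$\|w(y')\|=\|w(y)+tp\|\le\|w(y)\|-t/2.$$
So $y'\in U$ and $\rho'-\rho\le-t/(2\sigma)$. By (4.7), (4.9), and (4.11),
$$g_1(y')-g_1(y)\le t\big(M-\eta/(2\sigma)\big)\xi\le-t\xi.$$

*Case 2: $w(x)=0$.* Take $p:=\dot\Gamma(\tau(y))$, which ranges over a finite subset of $3\mathbb B$. Then $\tau'=\tau+t$ and $w(y')=w(y)$.

If $\tau(y)<0$, then $\rho'-\rho=-t/\sigma$ and $\zeta(\tau')=\zeta(\tau)$. Hence
$$g_1(y')-g_1(y)\le t(3M-\eta/\sigma)\xi\le-t\xi.$$

Points with $\tau(y)\ge0$ occur arbitrarily near $x$ only when $\rho(x)=0$. For such points $\rho'=\rho(y)$ is as small as we wish. Moreover, (4.9) gives $s(\zeta(\tau(y)))\le s(f(x))+\varepsilon+3$. By (3.1) and (4.11),
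$$g_1(y')-g_1(y)\le t\big(3M\rho(y)-(1-\rho(y))c_x\big)\xi\le-\tfrac12c_x\,t\,\xi.$$

This treats all $y\in U$ near $x$, including $x$ itself, with finitely many directions. Points outside $U$ occur arbitrarily near $x$ only when $\rho(x)=1$, and then $x\notin D$. Around such points $g_1=A$. In the separable case the finitely many directions of $A$ at $x$ serve for them.

**Step 5: terminal wells.** Suppose that $y\in U_i\cap B(q,2r_q)$. By (4.8) and smallness, $\gamma_i(\bar t)\in B^\circ(q,3r_q)$, so (4.5) applies. The mapping $A$ also takes values in $f(q)+\mathbb R\xi$ on $B(q,2r_q)$. Therefore $g_1=f(q)+\psi\xi$ on this ball, where $\psi$ is a locally Lipschitz real function. By (4.10),
$$-(\varepsilon+8\eta)\le\psi\le\varepsilon+10\eta.$$
Put
$$W(y):=-(\varepsilon+10\eta)+\|y-q\|+\frac{2\varepsilon+20\eta}{r_q}\big(\|y-q\|-r_q\big)^+.$$
Then $W<\psi$ on $B(q,r_q)$, and $W>\psi$ on the sphere of radius $2r_q$. Define
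$$g:=f(q)+\min\{\psi,W\}\,\xi\quad\text{on each }B(q,2r_q),$$
and $g:=g_1$ elsewhere. This mapping is locally Lipschitz and satisfies (i) and (ii).

At $x\neq q$, the convex function $W$ has derivative at most $-1$ in the unit direction pointing to $q$. So $W\xi$ descends finitely at $x$ with rate $1/2$. At each point, a descent direction of the smaller of $\psi$ and $W$ is a descent direction of their minimum. Together with Step 4, this proves (iii). △

We can now prove the main result.

**Theorem 4.3 (exact distance formula).** *Let $X$ and $Z$ be Asplund spaces with $\dim X=\infty$. Let $\Theta\subset Z$ be a proper closed convex cone with $\xi\in\operatorname{int}\Theta$, and let $f\colon X\to Z$ be continuous and quasibounded from below. Then*
$$\operatorname{dist}(f,\mathcal{PS})=\Delta(f),\qquad \operatorname{dist}(f,\mathcal{PS}_{\rm gl})=\Delta_{\rm gl}(f).$$
*These distances do not change if the approximating mappings $g$ are required to have all of the following properties:*

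(a) *$g$ is locally Lipschitz.*

(b) *The set $Q=\{x\mid0\in\widehat\partial g(x)\}$ is finite in each level set, and finite in the global case. Near each $q\in Q$ we have $g(y)=g(q)+\|y-q\|\xi$.*

(c) *For each $x\in X$ there is $q\in Q$ with $g(q)\le g(x)$.*

(d) *If $X$ is separable, $g$ satisfies the corresponding basic Palais–Smale condition.*

**Proof.** Theorem 3.2 and (3.3) show that the distances are at least $\Delta(f)$ and $\Delta_{\rm gl}(f)$.

Conversely, take an $\varepsilon$-descent system and let $g$ be given by Theorem 4.2. By Lemma 2.3(a), $\|x^*\|\ge c_x/6$ for all $x\notin Q$ and $x^*\in\widehat\partial g(x)$. If $X$ is separable, this holds for all $x^*\in\partial g(x)$. The numbers $c_x$ are bounded away from zero on each level set of $g$, and on all of $X$ for a global system. Hence any sequence tested in Definition 2.1 eventually lies in a finite subset of $Q$. This gives the refined condition and (d). Theorem 4.2(ii) gives $0\in\widehat\partial g(q)$ for $q\in Q$, so (b) holds.

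To prove (c), consider the closed set $S:=\{g\le g(x)\}$. The mapping $g$ descends on $S\setminus Q$ with a common rate $c_0>0$. Ekeland's principle gives $\bar y\in S$ such that
$$s(g(y))\ge s(g(\bar y))-\tfrac{c_0}{4}\|y-\bar y\|\quad\text{for all }y\in S.$$
Descent at $\bar y$ with rate $c_0$ would contradict this inequality. Thus $\bar y\in Q$.

Finally, let $\eta\downarrow0$ and take the infimum over $\varepsilon$. △

## 5 Level Set Characterizations in Multiobjective and Scalar Optimization

In this section we remove the auxiliary curves $\zeta$ from the description of the levelwise class.

**Definition 5.1 (finite accessibility).** A set $S\subset X$ is *finitely accessible within* $S'\supset S$ if there are a finite set $Q$ and a number $L$ such that each point of $S$ is joined to a point of $Q$ by a polygonal path in $S'$ of length at most $L$.

**Lemma 5.2 (accessibility from descent).** *If $f\in\mathcal C$ has an $\varepsilon$-descent system, then each set $\{f\le z\}$ is finitely accessible within $\{f\le z+2\varepsilon\xi\}$.*

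**Proof.** Let $f(x)\le z$. The curves issuing from $x$ satisfy
$$f(\gamma(t))\le\zeta(0)+\varepsilon\xi\le f(x)+2\varepsilon\xi\le z+2\varepsilon\xi.\tag{5.1}$$
So their endpoints belong to a fixed finite set. Put $a:=s(z)+\varepsilon$. By (3.1) and (3.2),
$$c(a)\,T\le a+\varepsilon-\inf s\circ f,$$
which bounds the lengths. △

The next theorem shows that for finitely many criteria this weak consequence of descent is already sufficient. The paths in assertion (c) below need not be even approximately monotone.

**Theorem 5.3 (closure of the levelwise class).** *Let $X$ be an infinite-dimensional Asplund space, let $\dim Z<\infty$, and let $\Theta$ be a pointed proper closed convex cone with $\xi\in\operatorname{int}\Theta$. For $f\in\mathcal C$ the following are equivalent:*

(a) *$f$ is a uniform limit of continuous mappings satisfying the levelwise refined Palais–Smale condition.*

(b) *$f$ is a uniform limit of such mappings having properties* (a)–(d) *of Theorem 4.3.*

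(c) *For all $z\in Z$ and $\varepsilon>0$, the set $\{f\le z\}$ is finitely accessible within $\{f\le z+\varepsilon\xi\}$.*

**Proof.** Here $|\cdot|$ is a norm. By Theorem 4.3 and Lemma 5.2, it remains to show that (c) implies $\Delta(f)=0$.

Choose a linear functional $\lambda$ with $\lambda(\theta)\ge|\theta|$ on $\Theta$. Fix $\varepsilon\in(0,1]$ and put $m:=\inf\lambda\circ f$. For $k\ge1$ let
$$X_k:=\big\{m+(k-1)\tfrac\varepsilon2\le\lambda\circ f<m+k\tfrac\varepsilon2\big\},\qquad \varepsilon_k:=\frac{2^{-k-1}\varepsilon}{1+\lambda(\xi)}.$$

The set $f(X_k)$ is bounded. Cover it by finitely many $|\cdot|$-balls of radius $\varepsilon_k/3$. For each center $z$, apply (c) at the level $z+\varepsilon_k\xi/3$ with tolerance $\varepsilon_k/3$. We obtain a finite set $Q_k$ and a number $L_k\ge1$ with the following property: each $y\in X_k$ is joined to $Q_k$ by a polygonal path of length at most $L_k$ in $\{f\le f(y)+\varepsilon_k\xi\}$.

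Start from $y_0:=x$. Given $y_j\in X_{k_j}$, follow its path until the path ends or until $|f-f(y_j)|$ first equals $\varepsilon$. Call the point reached $y_{j+1}$. If the path has not ended, repeat from $y_{j+1}$. In this case the vector
$$\theta:=f(y_j)+\varepsilon_{k_j}\xi-f(y_{j+1})$$
lies in $\Theta$ and satisfies $|\theta|\ge\varepsilon-\varepsilon_{k_j}$. Consequently,
$$\lambda(f(y_{j+1}))\le\lambda(f(y_j))-\varepsilon+\varepsilon_{k_j}(1+\lambda(\xi))\le\lambda(f(y_j))-\varepsilon/2.$$
Thus $k_{j+1}<k_j$, and the procedure stops at some point $y_n\in Q_{k_{n-1}}$.

Put
$$z_j:=f(y_j)-2\sum_{l<j}\varepsilon_{k_l}\,\xi,$$
so that $z_{j+1}\le z_j-\varepsilon_{k_j}\xi$. Let $\gamma$ traverse the $j$th piece in time $L_{k_j}$, while $\zeta$ moves affinely from $z_j$ to $z_{j+1}$. The indices $k_l$ are distinct and $2\sum_k\varepsilon_k\le\varepsilon$. Hence on the $j$th piece
$$\dot\zeta\le-\frac{\varepsilon_{k_j}}{L_{k_j}}\,\xi,\qquad|\zeta-f(y_j)|\le2\varepsilon,\qquad|\zeta-f(\gamma)|\le3\varepsilon.$$

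For each $a$, only finitely many sets $X_k$ meet $\{f\le(a+2)\xi\}$. Let $c(a)$ be the minimum of $\varepsilon_k/L_k$ over these $k$, or $1$ if there are none. Then (3.1) holds. Each terminal point in $\{f\le a\xi\}$ belongs to one of the corresponding finitely many sets $Q_k$. We have therefore built a $3\varepsilon$-descent system. △

For $Z=\mathbb R$, $\Theta=\mathbb R_+$, and $\xi=1$, define the *essential depth of wells* by
$$d(f):=\inf\big\{d>0\ \big|\ \{f\le a\}\text{ is finitely accessible within }\{f\le a+d\}\text{ for all }a\in\mathbb R\big\}.$$

**Theorem 5.4 (distance formula for real-valued functions).** *Let $f$ be a continuous function bounded from below on an infinite-dimensional Asplund space. Then*
$$\operatorname{dist}(f,\mathcal{PS})=\tfrac12\,d(f).$$

**Proof.** Lemma 5.2 gives $d(f)\le2\Delta(f)$. For the converse, take any $d$ admissible in the definition of $d(f)$. Fix $\eta\in(0,1]$ and put $a_k:=\inf f+k\eta$. For $k\ge0$, let $Q_k$ and $L_k\ge1$ witness the accessibility of $\{f\le a_k\}$ within $\{f\le a_k+d\}$.

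From a point with $a_{k-1}<f\le a_k$, follow the corresponding path until $f$ first equals $a_{k-1}$, and continue from there with index $k-1$. If this never happens, stop at the endpoint in $Q_k$.

Traverse the piece of index $k$ in time $L_k$, while $\zeta$ decreases affinely from $a_k+d/2$ to $a_{k-1}+d/2$. On this piece $a_{k-1}\le f\le a_k+d$, so $|\zeta-f(\gamma)|\le d/2+\eta$.

Let $c(a)$ be the minimum of $\eta/L_k$ over those $k\ge0$ with $a_{k-1}\le a$, or $1$ if there are none. Each level set contains only finitely many terminal points. Hence $\Delta(f)\le d/2+\eta$, and Theorem 4.3 completes the proof. △

**Corollary 5.5 (size of the closure).** (i) *In the setting of Theorem 5.3, every $f\in\mathcal C$ with bounded and convex, or merely bounded and star-shaped, level sets is a uniform limit of mappings from $\mathcal{PS}$.*

(ii) *In the setting of Theorem 4.3, the class $\mathcal{PS}$ is nowhere dense in $\mathcal C$.*

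**Proof.** Assertion (i) follows from Theorem 5.3(c) by using segments.

For (ii), take $f\in\mathcal C$ and $\alpha>0$. In a ball on which $f$ oscillates by at most $\alpha/2$, choose infinitely many uniformly separated balls $B(x_n,r)$. Put
$$f_\alpha(x):=f(x)-\alpha\sum_n\big(1-\|x-x_n\|/r\big)^+\xi.$$
On the boundary of $B(x_n,r)$ we have $f_\alpha\ge f_\alpha(x_n)+\alpha\xi/2$. By (5.1), an $\varepsilon$-descent path from $x_n$ with $\varepsilon<\alpha/4$ cannot leave this ball. There would then be infinitely many terminal points in one level set. Thus $\Delta(f_\alpha)\ge\alpha/4$, while $\operatorname{dist}(f,f_\alpha)=\alpha$. So the closure $\{\Delta=0\}$ of $\mathcal{PS}$ has empty interior. △

**Example 5.6 (wells, hills, and the classical condition).** Let $\{e_n\}$ be the unit basis of $\ell^2$, let $\alpha>0$, and put
$$f_\pm(x):=(\|x\|-2)^+\pm\alpha\sum_n\big(1-4\|x-e_n\|\big)^+.$$

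For $f_-$, the set $\{f_-\le-\alpha\}$ is not finitely accessible within any negative level set. On the other hand, segments to the origin show that $d(f_-)\le\alpha$. Hence $\operatorname{dist}(f_-,\mathcal{PS})=\alpha/2$.

Each nonempty level set of $f_+$ is a ball, possibly with the separated balls $B^\circ(e_n,r)$, $r\le1/4$, removed. Join a point of it to the origin by a segment, and replace the chords through removed balls by spherical arcs. The length grows by a factor of at most $\pi/2$. Inscribed polygons then show that $d(f_+)=0$. Thus $f_+$ is a uniform limit of locally Lipschitz functions satisfying even the basic levelwise condition.

Now let $g$ be any $C^1$ function with $\operatorname{dist}(f_+,g)<\alpha/2$. The supremum of $g$ over $B(e_n,1/4)$ exceeds its supremum over the boundary. Ekeland's principle applied to $-g$ gives interior points $x_n$ of these balls with $\|\nabla g(x_n)\|\le1/n$. These points are separated and their values are bounded, so $g$ violates the classical Palais–Smale condition. The classical class therefore has a strictly smaller closure.

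**Remark 5.7 (comparison with known results).** We know of no earlier description of the uniform closure of a Palais–Smale class in infinite dimensions, even for real-valued functions. Several ingredients have precedents.

- Lemma 2.3(b) is a vector form of the comparison between slopes and subdifferentials in [11]. Theorem 3.2 is a pathwise relative of the deformation theorems in [7], and Proposition 3.3 rests on the coercivity phenomenon of [5].
- Theorem 4.2 plays the role of a converse Lyapunov theorem; cf. [16]. The separation of paths in Step 3 adapts the idea of discrete approximation in infinite-dimensional topology [17], here with control of lengths.
- Azagra and Cepedello Boiso [1] approximate every continuous real function on separable infinite-dimensional Hilbert space by smooth functions without critical points. Their result gives no lower bound on the gradients, and Corollary 5.5(ii) shows that a bound of Palais–Smale type cannot be added. Removing earlier balls from later ones, as in our sets $S_n$, is a standard device in that literature.
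- The factor $1/2$ in Theorem 5.4 parallels the optimal removal of persistence pairs for functions on surfaces [4]. Exact formulas for distances to failure of regularity appear in [8].

**Remark 5.8 (scope of the results).** We have considered continuous single-valued objectives defined on the whole space. We do not characterize the closure for set-valued or constrained problems, for the levelwise condition with a nonsolid cone, or for the classical $C^1$ condition. Separability of $X$ is used only to obtain finite descent in Lemma 4.1. We do not know whether the basic and the refined conditions have the same closure on every nonseparable Asplund space.
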